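# Neutral to the Right Processes under Interval Censoring: Efficiency and Inconsistency

Claude

*Autonomous unpublished manuscript*

Many neutral to the right (NTR) priors are inconsistent when lifetimes are observed exactly. We show that the same priors are asymptotically efficient when lifetimes are interval censored. The setting is the Cox model with a smooth baseline hazard and a bounded number of inspections per subject. The inspection times have Lipschitz densities on a window bounded away from zero, and may be arbitrarily close to each other. The Lévy density of the prior must satisfy a bound on its logarithmic derivative and have small-jump exponent below one. This includes the Dirichlet, beta, extended beta and generalized gamma processes. For all such priors we prove a Bernstein–von Mises theorem for the regression coefficient and for smooth linear functionals of the survival function. We then let a fraction $q$ of the subjects be monitored continuously, take the inspections to be separated, and consider Lévy densities equal to $y^{-1-\alpha}$ times a factor with Lipschitz logarithm. In this case the Bernstein–von Mises theorem holds if $\alpha q=0$, and otherwise the posterior is inconsistent.

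*AMS subject classifications.* Primary 62G20; secondary 62F15, 62N01.

*Keywords and phrases.* Bernstein–von Mises theorem, Cox model, interval censoring, neutral to the right processes, Poisson random measures.

## 1 Introduction

A random survival function is neutral to the right in the sense of Doksum (1974) if it equals $e^{-Z}$ for an increasing process $Z$ with independent increments. For exact or right censored lifetimes the posterior is explicit, and its large sample behaviour depends sharply on the small jumps of $Z$. The Dirichlet process and the beta process of Hjort (1990) satisfy Bernstein–von Mises theorems [Kim and Lee (2004), Kim (2006)]. Within the extended beta family, however, only the beta process is consistent at continuous distributions [Kim and Lee (2001)].

James (2005) carried NTR priors into mixture models, where the lifetimes are latent. In his Remark 1 he predicted that some priors which fail for directly observed data would behave well there.

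This article treats that prediction for the main latent lifetime model of survival analysis, in which each subject is seen only at a few inspection times. Under the regularity conditions of section 2, Theorem 1 shows that all the usual NTR priors give efficient estimators and asymptotically exact credible intervals, for regression coefficients and for smooth functionals. The limit does not depend on the small jumps of the prior.

Theorem 2 identifies what brings the inconsistency back. Suppose the inspections are separated, the Lévy density has index $\alpha$ in the sense of Definition 2.1, and a fraction $q$ of the subjects is monitored continuously. Then the posterior is efficient if $\alpha q=0$ and inconsistent if $\alpha q\ne0$. Thus, for $\alpha\neq0$, replacing the exact lifetimes by intervals turns an inconsistent posterior into a calibrated one.

Dirichlet process posteriors have been computed for interval censored data since Doss (1994). Ghosal and van der Vaart (2007) obtained their contraction rate for current status data. Jongbloed, van der Meulen and Pang (2019) studied concave distribution functions under mixed case censoring. Bernstein–von Mises theorems are known for the Cox current status model with Gaussian process priors [Yang, Cheng and Dunson (2015)], and for the Euclidean parameter of certain Dirichlet mixtures [Franssen, Nguyen and van der Vaart (2024)].

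On the frequentist side, efficiency of maximum likelihood in the Cox model is due to Huang (1996) for one inspection, and to Zeng, Mao and Lin (2016) for several separated inspections. Geskus and Groeneboom (1999) removed the separation for two inspections without covariates. Theorem 1 allows covariates and needs no separation.

As in Castillo (2012) and Castillo and Rousseau (2015), the proof moves the parameter in a least favourable direction. For the gamma process this can be done by rescaling the jumps [Tsilevich, Vershik and Yor (2001)]. When $\alpha>0$, rescaling makes the prior singular. We instead move only the part of each jump that exceeds a threshold. The speed of the move depends on the path, and is chosen so that the increments of $Z$ over a grid are translated exactly.

Section 2 describes the priors and the data, and section 3 the least favourable directions. Section 4 treats inspected subjects, and section 5 adds monitored ones. Throughout, $c$ and $C$ denote positive constants which may change from line to line.

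## 2 NTR priors and interval censored data

Follow-up ends at time 1. Given a covariate vector $W$, which may be absent, and the parameter $\theta=(\beta,Z)$, the lifetime $T$ satisfies
$$P_\theta(T>t\mid W)=S(t)^{\exp(\beta\cdot W)},\qquad S=e^{-Z}.$$

### 2.1 Priors

Under the prior $\Pi$, $Z(ds)=\int_0^\infty y\,N(dy,ds)$, where $N$ is a Poisson random measure with mean $\tau(y|s)\,dy\,ds$. Independently, $\beta$ has a continuous positive density on a compact convex set with the true value $\beta_0$ in its interior. We assume the following.

**(P)** For $s\le1$ the function $\tau(\cdot|s)$ is positive and continuously differentiable, and $c\le\tau(1|s)\le C$. Moreover, for some $\kappa\in(0,1)$,
$$|y\,\partial_y\log\tau(y|s)|\le C(1+y)\quad(y>0),\qquad \int_y^\infty\tau(x|s)\,dx\le Cy^{-\kappa}\quad(y\le1).$$

It follows that, for $y,\eta\le1$,
$$\tau(y|s)\ge cy^{C},\qquad \int_0^\infty\min(x,\eta)\,\tau(x|s)\,dx\le C\eta^{1-\kappa}.\tag{1}$$

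**Definition 2.1** A prior satisfying (P) has *index* $\alpha$ if $\partial_y\log\{y^{1+\alpha}\tau(y|s)\}$ is bounded over $y>0$ and $s\le1$. Necessarily $\alpha<1$.

Let $c_1(s)$ and $c_2(s)$ be bounded away from zero and infinity, and let $\alpha<1$. The extended beta and generalized gamma densities
$$c_1(s)(1-e^{-y})^{-1-\alpha}e^{-c_2(s)y},\qquad c_1(s)\,y^{-1-\alpha}e^{-c_2(s)y}$$
have index $\alpha$. So does the stable density when $0<\alpha<1$. The beta, Dirichlet and gamma processes have index zero. Condition (P) by itself does not require an index.

### 2.2 Data

The observations are iid under $\theta_0=(\beta_0,Z_0)$. Fix $\sigma\in(0,1)$.

**(D1)** $W$ is bounded, $Z_0(0)=0$, and $Z_0$ has a positive Lipschitz derivative on $[0,1]$.

**(D2)** A subject is inspected at times $\sigma\le U_1<\dots<U_K\le1$, where $K\ge1$ is random and bounded. Given $W$, the inspections are independent of $T$. Their total intensity is bounded away from zero on $[\sigma,1]$, and $E\,\mathrm{Var}(W|U_1)$ is positive definite.

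**(D3)** The following hold given $W$, uniformly in $W$. The times $U_1$ and $U_K$ have Lipschitz densities on $[\sigma,1]$. The pairs $(U_j,U_{j+1})$ have a bounded total intensity $g(s,t)$, which is Lipschitz on $\{0<t-s<r_0\}$ for some $r_0>0$. The maps $s\mapsto g(s,\cdot)$ and $t\mapsto g(\cdot,t)$ are Lipschitz into $L^1$.

Examples are current status data, and the order statistics of a bounded number of iid times with a positive Lipschitz density. We call the inspections *separated* if the gaps $U_{j+1}-U_j$ are bounded away from zero.

The inspections cut $(0,\infty)$ into cells. The observation $X$ consists of $W$, the inspection times, and the cell $(L,R]$ containing $T$. Its likelihood is
$$p_\theta(X)=S(L)^{\exp(\beta\cdot W)}-S(R)^{\exp(\beta\cdot W)},\qquad S(\infty)=0 .$$
With $\ell=\min(1,R-L)$ and $p_0=p_{\theta_0}$, we have $c\ell\le p_0\le C\ell$.

We write $E\sum$ for the expected sum over the cells of one subject, and $\|F\|^2=E\sum F^2$. The norm of $L^2[\sigma,1]$ is $\|\cdot\|_2$. The distance to the truth is defined by
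$$d(\theta)^2=|\beta-\beta_0|^2+\|S-S_0\|_2^2 .$$
The functionals of interest are
$$\psi(\theta)=b\cdot\beta+\int_\sigma^1f(t)S(t)\,dt,\qquad f\text{ Lipschitz},\quad (b,f)\neq0.\tag{2}$$
They include the regression coefficients and the mean baseline survival time within the inspection window.

## 3 Least favourable directions

Put $\mu(t)=e^{\beta_0\cdot W}\exp\{-e^{\beta_0\cdot W}Z_0(t)\}$. The derivative of $p_\theta$ at $\theta_0$ in a direction $(a,k)$ is
$$\dot p_{a,k}=\big[\mu(t)\{k(t)+a\cdot W\,Z_0(t)\}\big]_{t=L}^{t=R},$$
where terms at $0$ and $\infty$ are zero. The score, the information and the derivative of $\psi$ are
$$\varphi_{a,k}=\frac{\dot p_{a,k}}{p_0},\qquad \mathcal I_0(a,k;\tilde a,\tilde k)=E\sum\varphi_{a,k}\,\dot p_{\tilde a,\tilde k},\qquad \dot\psi(\tilde a,\tilde k)=b\cdot\tilde a-\int_\sigma^1fS_0\tilde k\,dt .$$

For a *monitored* subject we observe $W$ and $\min(T,1)$. If $k=\int_0^\cdot h\,dZ_0$, its score and information are
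$$\varphi^*_{a,k}=I\{T\le1\}\{a\cdot W+h(T)\}-e^{\beta_0\cdot W}\int_0^{T\wedge1}(a\cdot W+h)\,dZ_0,$$
$$\mathcal I_1(a,k;\tilde a,\tilde k)=E\int_0^1I\{T>t\}e^{\beta_0\cdot W}\{a\cdot W+h(t)\}\{d\tilde k(t)+\tilde a\cdot W\,dZ_0(t)\}.$$
Put $\mathcal I_q=(1-q)\mathcal I_0+q\mathcal I_1$.

**Proposition 3.1** *Under (D1)–(D3), $\|\dot p_{a,k}\|\ge c(|a|+\|k\|_2)$ and $\|p_\theta-p_0\|\ge c\,d(\theta)$.*

PROOF. Taking partial sums over the cells gives
$$\|\dot p_{a,k}\|^2\ge cE\sum_j\{k(U_j)+a\cdot WZ_0(U_j)\}^2.$$
Conditioning on $U_1$ shows that the first term is at least $c|a|^2$. The lower bound on the intensity then controls $\|k\|_2$.

For the second claim, let $M$ bound $|(\beta-\beta_0)\cdot W|$, and let $z$ be $\log(Z/Z_0)$ truncated at $\pm(M+1)$. Then
$$|S^{\exp(\beta\cdot W)}-S_0^{\exp(\beta_0\cdot W)}|\ge c\,|z+(\beta-\beta_0)\cdot W|\quad\text{on }[\sigma,1].$$
The same argument bounds $|\beta-\beta_0|$ and $\|z\|_2$, and $|S-S_0|\le C|z|$. □

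**Proposition 3.2** *Assume (D1)–(D3), and consider the equation*
$$\mathcal I_q(a,k;\tilde a,\tilde k)=\dot\psi(\tilde a,\tilde k).\tag{3}$$

*(i) If $q=0$, there is a pair $(a,k)$, with $k$ Lipschitz on $[\sigma,1]$, such that (3) holds for all $\tilde a$ and all bounded $\tilde k$.*

*(ii) If $q>0$ and the inspections are separated, there is a pair with $k=\int_0^\cdot h\,dZ_0$ and $h$ Lipschitz, such that (3) holds for all $\tilde a$ and all right continuous $\tilde k$ of bounded variation vanishing at $0$.*

PROOF. (i) We regularize the equation and differentiate it, a device used by Geskus and Groeneboom (1999). For small $\gamma>0$, insert the weight $\chi=\min(1,\ell/\gamma)$ into $\mathcal I_0$. Since $c\le\chi/p_0\le C/\gamma$, Proposition 3.1 and the Riesz theorem give a solution with $|a|+\|k\|_2\le C$. Constants in this proof do not depend on $\gamma$.

Consider a cell with endpoints $s,t\in[\sigma,1]$. Since $|\mu(t)-\mu(s)|=e^{\beta_0\cdot W}p_0$,
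$$\varphi_{a,k}=\operatorname{sign}(t-s)\,\mu(t)\frac{k(t)-k(s)}{p_0}-e^{\beta_0\cdot W}k(s)+a\cdot W\,A_0(s,t).$$
By (D1), both $A_0$ and $|t-s|/p_0$ are Lipschitz in $(s,t)$.

Split $g$ by a Lipschitz cutoff into a part supported in a narrow fixed strip around the diagonal and a part supported away from the diagonal. Taking $\tilde a=0$ and collecting the coefficient of $\tilde k(t)$ gives
$$D(t)k(t)+\int_\sigma^1\{k(t)-k(s)\}\,w(t,s)J(t-s)\,ds=\Phi(t),\tag{4}$$
where $J(x)=1/\max(|x|,\gamma)$ and
$$\Phi(t)=-f(t)S_0(t)+a\cdot A(t)+\int_\sigma^1B(t,s)k(s)\,ds .$$
Here $w\ge0$ comes from the strip. By (D3), the functions $w$, $D$ and $A$ are Lipschitz, $B$ is bounded, and $t\mapsto B(t,\cdot)$ is Lipschitz into $L^1$. These bounds are uniform in $\gamma$ because $\operatorname{sign}(t-s)\chi$ has total variation at most 2. By (D2), $D\ge c$ if the strip is narrow enough.

Solving (4) for $k(t)$ shows that $k$ is bounded, and then that it is Lipschitz. At a maximum of $|k|$ the integral in (4) has the sign of $k$. Hence $\|k\|_\infty\le C$, and so $\|\Phi'\|_\infty\le C$.

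Put $M=\|k'\|_\infty$. Substitute $s=t+x$ in (4) and differentiate. For almost every $t$,
$$\begin{aligned}
&Dk'(t)+\int_\sigma^1\{k'(t)-k'(s)\}wJ\,ds+w(t,\sigma)J(t-\sigma)\int_\sigma^tk'+w(t,1)J(1-t)\int_t^1k'\\
&\qquad=\Phi'-D'k-\int_\sigma^1\{k(t)-k(s)\}\,J\,(\partial_t+\partial_s)w\,ds .
\end{aligned}$$
For every $r\in(0,1)$ the right side is at most $C(rM+1/r)$ in absolute value. Changing sign if necessary, choose points $t$ along which $k'(t)\to M$. The first integrand is then nonnegative in the limit.

If $t-\sigma>r$, the boundary term at $\sigma$ is $O(1/r)$. If $t-\sigma\le r$, add to it the part of the first integral over $(\sigma,t)$. On that range $J(t-s)\ge J(t-\sigma)$ and $w(t,s)\ge w(t,\sigma)-Cr$. So, in the limit, the sum is at least
$$J(t-\sigma)\int_\sigma^t\big[\{M-k'(s)\}\{w(t,\sigma)-Cr\}+w(t,\sigma)k'(s)\big]ds\ge-2CrM .$$
The endpoint 1 is treated in the same way. Thus $cM\le C(rM+1/r)$, and a small fixed $r$ gives $M\le C$.

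The scores are therefore bounded uniformly in $\gamma$. Let $\gamma\to0$, using the Arzelà–Ascoli and dominated convergence theorems.

(ii) The form $\mathcal I_q$ is bounded and coercive in $(a,h)$, $h\in L^2[0,1]$, so the Riesz theorem gives a solution. For $\tilde a=0$, the difference $\dot\psi-(1-q)\mathcal I_0$ has the form $\int F\tilde k\,dt=\int(\int_t^1F)\,d\tilde k(t)$ with $F$ bounded. Hence
$$q\,E\big[I\{T>t\}e^{\beta_0\cdot W}\{a\cdot W+h(t)\}\big]=\int_t^1F .$$
This shows that $h$ has a Lipschitz version, for which the identity holds at every $t$. It may then be integrated against any $d\tilde k$. □

From now on $(a,k)$ denotes this solution, $\varphi=\varphi_{a,k}$ and $\varphi^*=\varphi^*_{a,k}$. Both scores are bounded. By (3) and the Cauchy–Schwarz inequality, $v=\dot\psi(a,k)>0$ is the information bound for $\psi$.

Let $\hat\psi_n$ be $\psi(\theta_0)$ plus the average of the scores of the $n$ subjects. Then $\sqrt n\{\hat\psi_n-\psi(\theta_0)\}$ tends to $N(0,v)$. Put
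$$V_n=\sqrt n\{\psi(\theta)-\hat\psi_n\}.$$
We say that *the Bernstein–von Mises theorem holds* if, for every $\psi$ in (2), the posterior law of $V_n$ converges weakly to $N(0,v)$ in probability. The posterior median is then efficient, and equal-tailed credible intervals have asymptotically exact coverage.

## 4 Posterior analysis for inspected subjects

THEOREM 1. *Assume (P) and (D1)–(D3), and let all $n$ subjects be inspected. Then the Bernstein–von Mises theorem holds.*

The proof occupies this section. Since $\kappa<1$, we can choose exponents with
$$\tfrac16<\gamma_1<\tfrac29,\qquad \gamma_1+\tfrac13<\gamma_2<\tfrac1{2\kappa}.$$
Put $\varepsilon=n^{-1/3}(\log n)^{1/2}$, $\delta=n^{-\gamma_1}$ and $\eta=n^{-\gamma_2}$. Then, each by a power of $n$,
$$n\varepsilon^2\ll\min(\delta^{-2},\,\delta/\eta,\,\sqrt n),\qquad\varepsilon^2\ll\delta^3,\qquad\eta^{-\kappa}\ll\sqrt n.\tag{5}$$
Write $\mathcal L(\theta)=\prod_i(p_\theta/p_0)(X_i)$.

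### 4.1 Marginal likelihood and contraction

We follow the scheme of Ghosal, Ghosh and van der Vaart (2000). Very short cells need separate treatment, because a typical path of $Z$ may put no mass in them.

**Lemma 4.1** *With probability tending to one, $\int\mathcal L\,d\Pi\ge e^{-Cn\varepsilon^2}$.*

PROOF. Let $r=n^{-1/3}$, and divide $[0,1]$ into equal intervals of length of order $r$. Consider one of them, with $Z_0$-mass $z$. By (1) and Markov's inequality, its jumps of size at most $z/2$ sum to at most $z/2$ with probability at least $1/2$. Given these jumps, with probability at least $n^{-C}$ there is exactly one larger jump and it brings the total into $[z,z+r^2]$. By independence, the set
$$\mathcal B=\{|\beta-\beta_0|\le r,\ \|Z-Z_0\|_\infty\le C_0r\}$$
has prior mass at least $e^{-Cn\varepsilon^2}$ for a suitable $C_0$. Define $\mathcal B^+$ in the same way with $C_0+1$.

Call an observation *short* if $\ell\le C_1r$. Take $C_1$ so large that $|p_\theta/p_0-1|\le1/2$ on $\mathcal B^+$ for all other observations. Since $P_0(\ell\le x)\le Cx^2$, with probability tending to one there are $n_s\le Cnr^2$ short observations and each has $\ell\ge1/n$.

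For a short observation and $\theta\in\mathcal B^+$,
$$p_\theta/p_0\ge(c/n)\,N([1/n,2/n]\times(L,R]).$$
By (1), the mean of this count is at least $n^{-C}$.

Recall that if $N$ has mean $\nu$ and $F\ge0$, then
$$E\Big[F(N)\prod_iN(B_i)\Big]\ge\int_{\prod B_i}E\,F\Big(N+\sum_i\delta_{x_i}\Big)\prod_i\nu(dx_i).$$
This is the Poisson moment formula [James (2005, Proposition 2)] with only the partition into singletons retained. The added jumps have total size $O(r^2)$, so they carry $\mathcal B$ into $\mathcal B^+$. Therefore
$$\int\mathcal L\,d\Pi\ge n^{-Cn_s}\,\Pi(\mathcal B)\int\prod_{i\text{ not short}}\frac{p_\theta}{p_0}(X_i)\,d\Pi^+(\theta),$$
where $\Pi^+$ is a probability on $\mathcal B^+$ that depends only on the short observations.

Given the short observations, the others are iid. Let $x=p_\theta/p_0-1$ with $\theta\in\mathcal B^+$. The expected number of short cells is $O(r)$, so
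$$E_0[x;\text{not short}]=-E_0[x;\text{short}]=O(r^2).$$
Also $E_0[x^2;\text{not short}]\le Cr^2(1+\int_r^1d\ell/\ell)\le C\varepsilon^2$. Use $\log(1+x)\ge x-x^2$, Jensen's inequality and Chebyshev's inequality. They show that the last integral exceeds $e^{-Cn\varepsilon^2}$ with probability tending to one. □

By Fubini's theorem, for any event $\mathcal E$ depending on $\theta$ and the data,
$$E_0\,\Pi(\mathcal E\mid\text{data})\le o(1)+e^{Cn\varepsilon^2}\int P_\theta^n(\mathcal E)\,d\Pi(\theta).\tag{6}$$

**Lemma 4.2** *For some $M$, $\Pi\{d(\theta)>M\varepsilon\mid\text{data}\}\to0$ in probability.*

PROOF. Let $\omega>0$ be a lower bound for $e^{\beta\cdot W}$. Then $p_\theta$ is a Lipschitz function of $\beta$ and of the monotone function $S^{\omega}$. Hence the model has an $\varepsilon$-net for $\|\cdot\|$ with at most $e^{C/\varepsilon}$ points [van der Vaart and Wellner (1996, Theorem 2.7.5)].

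For each net point $p_j$ with $r_j=\|p_j-p_0\|\ge M'\varepsilon$, reject when the sample mean of $p_j-p_0$ exceeds its $P_0$-mean by $r_j^2/2$. This function is bounded by one and has variance at most $r_j^2$ under every $P_\theta$. If $\|p_\theta-p_j\|\le\varepsilon$, its $P_\theta$-mean exceeds its $P_0$-mean by at least $r_j^2-r_j\varepsilon$. Bernstein's inequality bounds both error probabilities by $e^{-cnr_j^2}$. Take $M'$ large, combine the tests, and apply (6) and Proposition 3.1. □

### 4.2 Expansion of the likelihood

Fix $x\in\mathbb R$ and put $u=x/\sqrt n$.

**Lemma 4.3** *Fix $M$ and $\zeta>0$. Suppose $d(\theta)\le M\varepsilon$. Let $k_\theta=\int_0^\cdot h_\theta\,dZ$ satisfy*
$$|h_\theta|\le M,\qquad|k_\theta|\le M,\qquad\|k_\theta-k\|_2\le M\delta,$$
*and put $\theta_u=(\beta+ua,\,Z+uk_\theta)$. Then, for large $n$ and any $n'\le n$, with $P_\theta$-probability at least $1-\exp(-c\delta^{-2}/\log n)$,*
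$$\Big|\sum_{i\le n'}\log\frac{p_{\theta_u}}{p_\theta}(X_i)-u\sum_{i\le n'}\{\varphi(X_i)-P_\theta\varphi\}+\frac{n'u^2}2P_0\varphi^2\Big|\le\zeta.\tag{7}$$

PROOF. Write $\log p_\theta=-A+\log(1-e^{-B})$, where $A=e^{\beta\cdot W}Z(L)$ and $B=e^{\beta\cdot W}\{Z(R)-Z(L)\}$. The second term is absent if $R=\infty$.

Passing to $\theta_u$ multiplies each of $A$ and $B$ by a factor $e^{ua\cdot W}(1+u\bar h)$ with $|\bar h|\le M$. The function $z\mapsto\log\{1-\exp(-e^z)\}$ has bounded derivatives of orders one to three. So the first three $u$-derivatives of $\log p_{\theta_u}$ are bounded by $C(1+A)$. Moreover $P_\theta(A>z)\le e^{-z}$.

The first derivative at zero is
$$\varphi_\theta=-e^{\beta\cdot W}\{k_\theta(L)+a\cdot WZ(L)\}+\frac{B}{e^B-1}\Big\{a\cdot W+\frac{k_\theta(R)-k_\theta(L)}{Z(R)-Z(L)}\Big\}.$$
The cell probabilities sum to one. Hence $P_\theta\varphi_\theta=0$, and the second derivative has $P_\theta$-mean $-P_\theta\varphi_\theta^2$.

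Let $\Delta$ be $|\beta-\beta_0|$ plus the values of $|S-S_0|+|k_\theta-k|$ at those endpoints of the cell that lie in $[\sigma,1]$. Considering separately the cases $\Delta\le c\ell$ and $\Delta>c\ell$ gives
$$|\varphi_\theta-\varphi|\le C(1+A)\min(1,\Delta/\ell),\qquad p_\theta\le Ce^{-A}(\ell+\Delta).$$
Hence, for $j\ge2$,
$$P_\theta|\varphi_\theta-\varphi|^j\le j!\,C^j\,E\sum\frac{\Delta^2}{\ell+\Delta}\le j!\,C^j\,\delta^2\log n .$$
In the last step, cells with $\ell\le1/n$ contribute $O(1/n)$. For the others we use the boundedness of $g$ and $\int_{1/n}^1d\ell/\ell=\log n$.

By Bernstein's inequality, $u\sum\varphi_\theta(X_i)$ is within $\zeta/2$ of $u\sum\{\varphi(X_i)-P_\theta\varphi\}$ outside an event of the stated probability. The second and third order terms obey the law of large numbers outside an event of probability $e^{-cn}$. Finally, $P_\theta\varphi_\theta^2\to P_0\varphi^2$ uniformly in $\theta$. □

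Taylor's formula in the bounded variables $(\beta,S(L),S(R))$, together with the boundedness of $\varphi$, also gives
$$P_\theta\varphi=\mathcal I_0\big(a,k;\,\beta-\beta_0,\,(S_0-S)/S_0\big)+O(d(\theta)^2).\tag{8}$$

### 4.3 A change of variables for the large jumps

Take an equally spaced grid $\sigma=t_0<t_1<\cdots$ ending at 1, with mesh of order $\delta$. Put $A_1=(0,t_1]$ and $\Delta_1=k(t_1)$. For $j\ge2$, put $A_j=(t_{j-1},t_j]$ and $\Delta_j=k(t_j)-k(t_{j-1})$. Then $|\Delta_j|\le CZ_0(A_j)$.

Let $G$ be the set of $\theta$ such that

(a) $d(\theta)\le M\varepsilon$;

(b) $Z$ has at most $\sqrt n/\log n$ jumps larger than $\eta$ in $[0,1]$;

(c) for every $j$, the sum of $\min(y,\eta)$ over the jumps $y$ in $A_j$ is at most $Z_0(A_j)/4$.

**Proposition 4.1** *The posterior probability of $G$ tends to one in probability. For large $n$ there is an injective map $\theta\mapsto\theta_u$ on $G$ which satisfies the hypotheses of Lemma 4.3 and for which*
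$$\int F\,d\Pi\ge\{1-o(1)\}\int_GF(\theta_u)\,d\Pi(\theta)\tag{9}$$
*uniformly in measurable $F\ge0$.*

PROOF. The count in (b) is Poisson with mean $O(\eta^{-\kappa})$. So (b) fails with prior probability at most $e^{-\sqrt n/\log n}$. By (1) and the Laplace functional of $N$,
$$E\exp\Big\{\eta^{-1}\sum_{A_j}\min(y,\eta)\Big\}\le\exp(C|A_j|\eta^{-\kappa}).$$
So (c) fails with prior probability at most $e^{-c\delta/\eta}$. The first claim follows from (5), (6) and Lemma 4.2.

Let $\theta\in G$. If $(Z-Z_0)(t)\ge z$ for a small $z>0$, monotonicity gives $Z-Z_0\ge z/2$ on $[t,t+cz]$. Likewise, a negative deviation persists to the left. Since $\varepsilon^2\ll\delta^3$, it follows that $Z-Z_0=o(\delta)$ uniformly at the interior grid points, and that $(Z-Z_0)(1)\ge-o(\delta)$. Thus $Z(A_j)\ge Z_0(A_j)/2$. By (c),
$$E_j:=\sum_{A_j}(y-\eta)_+\ge Z_0(A_j)/4 .$$

Define $\theta_u$ by replacing $\beta$ with $\beta+ua$, and each jump $y$ in $A_j$ with
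$$y_u=y+u\,(y-\eta)_+\,\Delta_j/E_j .\tag{10}$$
The corresponding $h_\theta=(1-\eta/y)_+\Delta_j/E_j$ is bounded. The function $k_\theta$ is monotone on each $A_j$ and equals $k$ at $t_1,t_2,\dots$. Hence $k_\theta$ is bounded and $|k_\theta-k|\le C\delta$ on $[t_1,1]$. For $t\in[\sigma,t_1]$,
$$|k_\theta(t)-k(t)|\le C\{\delta+Z(t_1)-Z(t)\}\le C\{\delta+|S-S_0|(t)\}.$$
This verifies the hypotheses of Lemma 4.3.

To prove (9), condition on the jumps of size at most $\eta$ and on the times $s_i$ of the others. The remaining sizes are independent, with densities proportional to $\tau(\cdot|s_i)$ on $(\eta,\infty)$. Suppose $A_j$ contains $n_j$ of them. The map (10) keeps the proportions of the excesses $y-\eta$ and translates their sum $E_j$ by $u\Delta_j$. It is therefore injective, with Jacobian $(1+u\Delta_j/E_j)^{n_j-1}$.

By (P),
$$|\log\tau(y_u|s)-\log\tau(y|s)|\le C\{|u|+|y_u-y|\},$$
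and $\sum|y_u-y|=|u|\sum_j|\Delta_j|\le C|u|$. By (b), the total change in log density, including the Jacobian, is $O(1/\log n)$. The density of $\beta$ changes by a factor $1+o(1)$. □

### 4.4 The Gaussian limit

**Lemma 4.4** *Suppose that for every $x$ there are sets $G_n$, with posterior probability tending to one, and maps $\theta\mapsto\theta_u$ such that $V_n(\theta_u)=V_n(\theta)+xv+o_P(1)$ and, for all $F\ge0$,*
$$E[F(V_n)\mid\text{data}]\ge E\big[F(V_n(\theta_u))\,e^{-xV_n(\theta)-x^2v/2+o_P(1)};\,G_n\mid\text{data}\big],$$
*with errors uniform on $G_n$. Then the posterior law of $V_n$ tends to $N(0,v)$ in probability.*

PROOF. From any subsequence, extract a further one along which the hypotheses hold almost surely for all rational $x$. Taking $F=1$ and $x=\pm1$ proves tightness.

Let $\pi$ be a limit law, and put $\nu(dz)=e^{z^2/(2v)}\pi(dz)$. Take $F(z)=H(z)e^{z^2/(2v)}$ with $H\ge0$ continuous and compactly supported. This gives
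$$\int H(z)\,\nu(dz)\ge\int H(z+xv)\,\nu(dz).$$
The same holds for $-x$, so $\nu$ is invariant under a dense set of translations. It is therefore a multiple of Lebesgue measure. □

PROOF OF THEOREM 1. By (5) and (6), the expansion (7) holds for the map (10) with posterior probability tending to one. This remains true if $\zeta\to0$ slowly enough. By (8) and (3), on $G$,
$$P_\theta\varphi=\psi(\theta)-\psi(\theta_0)+O(\varepsilon^2).$$
Since $\sqrt n\,\varepsilon^2\to0$, it follows that
$$\log\{\mathcal L(\theta_u)/\mathcal L(\theta)\}=-xV_n(\theta)-x^2v/2+o(1).$$
Also $\psi(\theta_u)-\psi(\theta)=u\{\dot\psi(a,k)+o(1)\}$. Apply (9) to $F(V_n)\mathcal L$, and then Lemma 4.4. □

## 5 Exactly observed lifetimes

Now let $m=\lfloor qn\rfloor$ subjects, fixed in advance, be monitored, and let the other $n-m$ be inspected. Let $\mathcal D$ index the monitored subjects who die by time 1. Put
$$Y_\beta(s)=\sum_{i\le m}e^{\beta\cdot W_i}I\{T_i>s\}.$$

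The posterior $Q$ given the monitored subjects is described in James (2005, Theorem 4 and section 4.5.1). Under $Q$ one has $Z=Z^c+\sum_{\mathcal D}y_i\delta_{T_i}$, and the law of $(\beta,Z^c,(y_i))$ is proportional to
$$\exp\Big(-\int_0^1Y_\beta\,dZ\Big)\prod_{i\in\mathcal D}\{1-\exp(-y_ie^{\beta\cdot W_i})\}\,\tau(y_i|T_i)\,dy_i\ \Pi(d\beta,dZ^c).\tag{11}$$
The full posterior is proportional to $\mathcal L\,dQ$, where $\mathcal L$ is the likelihood ratio of the inspected subjects. These subjects are independent of $Q$.

THEOREM 2. *Assume (P) and (D1)–(D3). Let the inspections be separated, let the prior have index $\alpha$, and let $0<q\le1$.*

*(i) If $\alpha=0$, the Bernstein–von Mises theorem holds.*

*(ii) If $\alpha\ne0$, there is $d_0>0$ such that $\Pi\{d(\theta)\le d_0\mid\text{data}\}\to0$ in probability.*

### 5.1 A Laplace functional

Let $B_\beta(t)=\sum_{i\in\mathcal D,\,T_i\le t}1/Y_\beta(T_i)$. We use standard facts from Andersen and Gill (1982): $\|B_{\beta_0}-Z_0\|_\infty=O_P(n^{-1/2})$, and the partial likelihood score at $\beta_0$ is $O_P(\sqrt n)$. Thus, with probability tending to one and uniformly in $\beta$,
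$$cn\le Y_\beta\le Cn,\qquad\|B_\beta-Z_0\|_\infty\le C(|\beta-\beta_0|+\varepsilon).\tag{12}$$
We work on this event. Given $\beta$, the process $Z$ has independent increments under $Q$.

**Lemma 5.1** *Uniformly over functions $\lambda$ for which $1-\lambda$ takes values in a fixed compact subset of $(0,\infty)$,*
$$\log E_Q\Big[\exp\int_0^1\lambda Y_\beta\,dZ\ \Big|\ \beta\Big]=-(1-\alpha)\sum_{\mathcal D}\log\{1-\lambda(T_i)\}+O(n^\kappa).\tag{13}$$

PROOF. By Definition 2.1,
$$\{1-\exp(-ye^{\beta\cdot W})\}\,\tau(y|s)=e^{\beta\cdot W}c(s)\,y^{-\alpha}e^{O(y)}$$
for some function $c(s)$. For $z$ of order $n$, its integral against $e^{-zy}$ is therefore
$$e^{\beta\cdot W}c(s)\,\Gamma(1-\alpha)\,z^{\alpha-1}\{1+O(1/n)\}.$$
This accounts for the sum in (13). The contribution of $Z^c$ is $\iint(e^{-(1-\lambda)Y_\beta y}-e^{-Y_\beta y})\,\tau\,dy\,ds$, which is $O(n^\kappa)$ by (1). □

Fix $\rho>0$ and $s_0\ge0$. Tilt $Q(\cdot|\beta)$ by the exponential in (13), with $\lambda=1-(1-\alpha)/\rho$ on $(s_0,1]$ and $\lambda=0$ elsewhere. The choice $\rho=1-\alpha$ leaves $Q$ unchanged.

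Put $\xi=\max(\varepsilon,n^{(\kappa-1)/2})$. Add $\pm n\xi/Y_\beta$ to $\lambda$ on $(s_0,t]$, and apply (13) and Markov's inequality. Do this for $O(1/\xi)$ values of $t$ and use monotonicity. For large $M$ it follows that, under the tilted law,
$$\sup_{s_0\le t\le1}|Z(s_0,t]-\rho B_\beta(s_0,t]|\le M\xi\quad\text{with probability at least }1-e^{-cMn\xi^2}.\tag{14}$$

### 5.2 Index zero

PROOF OF THEOREM 2(i). We may take $\kappa=1/4$, so that $\xi=\varepsilon$. By the computation in Lemma 5.1, the $Q$-density of $\beta$ is proportional to
$$e^{O(n^{1/4})}\prod_{\mathcal D}e^{\beta\cdot W_i}/Y_\beta(T_i).$$
The logarithm of the product has gradient $O_P(\sqrt n)$ at $\beta_0$. Its Hessian lies between $-Cn$ and $-cn$ times the identity. Indeed, every risk set contains the survivors at time 1, whose covariates are nondegenerate. Also $E_Qe^{cnZ^c(1)}\le e^{O(n^{1/4})}$ for small $c$.

Together with (12) and (14), these facts show that for large $M$ the set
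$$G=\{|\beta-\beta_0|+\|Z-Z_0\|_\infty\le M\varepsilon,\ Z^c(1)\le M\varepsilon^2\}$$
satisfies $Q(G^c)\le e^{-cMn\varepsilon^2}$.

Separation gives $p_0\ge c$. So Jensen's and Chebyshev's inequalities give $\int\mathcal L\,dQ\ge e^{-Cn\varepsilon^2}$ with probability tending to one. Hence (6) holds with $Q$ in place of $\Pi$. After enlarging $M$, the set $G$ has posterior probability tending to one.

Define $\theta_u$ by $\beta\mapsto\beta+ua$ and $y_i\mapsto y_i\{1+uh(T_i)\}$. Integration by parts gives $\|k_\theta-k\|_\infty=O(\varepsilon)$ on $G$. By Lemma 4.3, (6) and (8), on a set of posterior probability tending to one, the change in $\log\mathcal L$ is
$$u\sum_{i>m}\varphi(X_i)-u(n-m)\,\mathcal I_0(a,k;\theta-\theta_0)-\tfrac12x^2(1-q)\,\mathcal I_0(a,k;a,k)+o_P(1).\tag{15}$$

Next consider (11). Both $y\tau(y|s)$ and $(1-e^{-y})/y$ have bounded logarithmic derivatives. So the product in (11), together with the Jacobian, changes in logarithm by
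$$\sum_{\mathcal D}[\,ua\cdot W_i+\log\{1+uh(T_i)\}\,]+o(1).$$
The integral in the exponent increases by
$$\sum_{i\le m}\int_0^1I\{T_i>s\}e^{\beta\cdot W_i}[\,e^{ua\cdot W_i}\{1+uh(s)\}-1\,]\,dZ(s)+O(\sqrt n\,Z^c(1)).$$
Put $H(\beta,s)=\sum_{i\le m}I\{T_i>s\}e^{\beta\cdot W_i}\{a\cdot W_i+h(s)\}$. Expanding to second order, the total change in the log density (11) is
$$u\sum_{i\le m}\varphi_i^*-u\Big\{\int H(\beta,\cdot)\,dZ-\int H(\beta_0,\cdot)\,dZ_0\Big\}-\tfrac12x^2q\,\mathcal I_1(a,k;a,k)+o_P(1).\tag{16}$$

The empirical process $n^{-1/2}(H-E_0H)$ is bounded in probability and asymptotically equicontinuous in $(\beta,s)$. Approximating it by step functions shows that $H-E_0H$ contributes $o_P(\sqrt n)$ to the braces, uniformly on $G$. The mean $E_0H/m$ is smooth in $\beta$, and it and its $\beta$-derivative are Lipschitz in $s$. So $E_0H$ contributes $m\,\mathcal I_1(a,k;\theta-\theta_0)+O(n\varepsilon^2)$.

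Add (15) and (16). Use (3) and the relation $\dot\psi(\theta-\theta_0)=\psi(\theta)-\psi(\theta_0)+O(\varepsilon^2)$. The sum is $-xV_n-x^2v/2+o_P(1)$. As before, $V_n(\theta_u)=V_n(\theta)+xv+o(1)$, and Lemma 4.4 applies. □

### 5.3 Nonzero index

PROOF OF THEOREM 2(ii). We show that a small rescaling of the hazard gains $Q$-mass to first order, while it costs inspected likelihood only to second order.

First we discard small values of $Z(\sigma)$. By (14), with $Q$-probability tending to one, $Z$ is uniformly close to $(1-\alpha)B_\beta$, and then $p_\theta\ge c$. Hence $\int\mathcal L\,dQ\ge e^{-Cn}$. Taking $\lambda=-1/c_0$ on $[0,\sigma]$ in (13) gives
$$Q\{Z(\sigma)<c_0\}\le\exp\{Cn-cn\log(1+1/c_0)\}.$$
Since $E_0\mathcal L=1$, we can fix $c_0>0$ so that this event has posterior probability tending to zero. Constants may now depend on $c_0$.

Let
$$\mathcal R(\rho)=\rho-(1-\alpha)-(1-\alpha)\log\frac{\rho}{1-\alpha},\qquad\text{so that}\quad\mathcal R'(1)=\alpha\ne0 .$$
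Fix $\rho$ near 1 and a small $\zeta>0$, and put $s_0=\sigma+\zeta$. By monotonicity, there is $d_0\le\zeta$ such that $d(\theta)\le d_0$ implies $|Z-Z_0|\le\zeta$ on $[s_0,1-\zeta]$. Let $n_d\ge cn$ be the number of monitored deaths in $(s_0,1]$. Define
$$\mathcal A=\{|\beta-\beta_0|\le\zeta,\ |Z-Z_0|(s_0)\le\zeta,\ Z(\sigma)\ge c_0\}.$$
Let $\mathcal B_1=\{d(\theta)\le d_0,\ Z(\sigma)\ge c_0\}$, which is a subset of $\mathcal A$. Let $\mathcal B_2$ be the intersection of $\mathcal A$ with the event in (14). Given $\beta$, the event $\mathcal A$ is independent of the increments of $Z$ after $s_0$.

On $\mathcal B_1$, integration by parts and (12) give $\int_{(s_0,1-\zeta]}Y_\beta\,dZ=n_d+O(n\zeta)$. Apply (13) with $\lambda=\alpha$ on this interval. Markov's inequality gives
$$Q(\mathcal B_1)\le Q(\mathcal A)\exp\{-n_d\mathcal R(1)+Cn\zeta\}.$$
On $\mathcal B_2$ we have $\int_{(s_0,1]}Y_\beta\,dZ=\rho n_d+o(n)$. Undoing the tilt in (14) gives
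$$Q(\mathcal B_2)\ge Q(\mathcal A)\exp\{-n_d\mathcal R(\rho)-o(n)\}.$$

On $\mathcal B_2$ we also have $p_\theta\ge c$. Moreover $|p_\theta-p_0|\le C(\zeta+|\rho-1|)$ unless an inspection falls in $[\sigma,s_0]$, which has probability $O(\zeta)$. So the Kullback–Leibler divergence of $p_\theta$ from $p_0$ is at most $C\{(\rho-1)^2+\zeta\}$ on $\mathcal B_2$.

By the inequalities of Jensen, Chebyshev and Markov, with probability tending to one,
$$\int_{\mathcal B_2}\mathcal L\,dQ\ge Q(\mathcal B_2)\,e^{-Cn\{(\rho-1)^2+\zeta\}},\qquad\int_{\mathcal B_1}\mathcal L\,dQ\le Q(\mathcal B_1)\,e^{n\zeta}.$$
The posterior probability of $\mathcal B_1$ is therefore at most
$$\exp\big[-n_d\{\mathcal R(1)-\mathcal R(\rho)\}+Cn\{(\rho-1)^2+\zeta\}\big].$$
Choose $\rho-1$ small and of sign opposite to $\alpha$, and then choose $\zeta$ small. The bound tends to zero. □

**Corollary 5.1** *Assume (P) and (D1)–(D3), with separated inspections, a prior of index $\alpha$, and $0\le q\le1$. The following are equivalent: the posterior is consistent in the distance $d$; the Bernstein–von Mises theorem holds; $\alpha q=0$.*

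PROOF. The Bernstein–von Mises theorem gives consistency for every $\psi$ in (2). Monotone functions with values in $[0,1]$ form a compact subset of $L^2[\sigma,1]$, so this implies consistency in $d$. The other implications are Theorems 1 and 2. □

REMARK 1. Monitoring in Theorem 2 is assigned independently of the lifetime. Designs such as double censoring, where the lifetime determines whether it is seen exactly, are not covered. Separation is used only when $q>0$.
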